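\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\varepsilon}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Hpw}{\mc H_{\mathrm{pw}}}

\title{Classification with Logistic Loss:\\ Lower Bounds for Every Architecture with an Output Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When only the decision boundary is assumed to be regular, the known misclassification rates for neural networks trained with the logistic (cross entropy) loss are in general slower than those for the hinge loss. We prove that no choice of architecture removes this gap, as long as the model has a free output bias. Under Massart noise, empirical logistic risk minimization over \emph{any} space that contains zero and is closed under adding constants has worst-case excess misclassification error at least of order $\sqrt{d/n}$ for halfspaces in dimension $d$. The optimal rate is $d/n$. For piecewise H\"older-$\beta$ boundaries with margin exponent one, the lower bound is $n^{-\beta/(2\beta+d-1)}$, whereas the hinge loss achieves $n^{-\beta/(\beta+d-1)}$ up to logarithmic factors. The space may depend on $n$, and it need not be convex, bounded or finitely parametrized. An explicit architecture attains both lower bounds up to logarithmic factors. If the output can also be scaled down, we obtain lower bounds for every Tsybakov noise exponent. In particular, for Lipschitz boundaries and no noise condition, no such architecture has a better exponent than the histogram rule. The key step shows that a space whose logistic risk minimizer classifies well must interpolate arbitrary labels on far more points than the decision boundaries can shatter.
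\end{abstract}

\noindent\textbf{Keywords and phrases:} binary classification; logistic loss; deep neural networks; empirical risk minimization; lower bounds

\section{Introduction}\label{sec:intro}

Let $P$ be a distribution on $[0,1]^d\times\{-1,1\}$ with marginal $P_X$ and conditional probability function $\eta(x)=P(\{1\}|x)$. A real function $f$ predicts the label $\sgn f(x)$, where $\sgn\,0=1$. Its \emph{excess misclassification error} is
\[
\mc E_P(f)=\int_{\{\sgn f\neq\sgn(2\eta-1)\}}|2\eta-1|\,\mathrm dP_X .
\]
Given an i.i.d.\ sample $\{(X_i,Y_i)\}_{i=1}^n$, a hypothesis space $\mc F$ and the \emph{logistic loss} $\phi(t)=\log(1+\mathrm e^{-t})$, we call an $\mc F$-valued estimator $\hat f_n$ a \emph{logistic ERM} over $\mc F$ if
\begin{equation}\label{erm}
\frac1n\sum_{i=1}^n\phi(Y_i\hat f_n(X_i))\le\inf_{f\in\mc F}\frac1n\sum_{i=1}^n\phi(Y_if(X_i))+\frac1n .
\end{equation}
The tolerance $1/n$ guarantees existence. A \emph{hinge ERM} is defined in the same way with the loss $(1-t)_+$.

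Zhang, Shi and Zhou \cite{zsz} proved that logistic ERMs over deep ReLU networks have nearly optimal excess \emph{logistic} risk when $\eta$ is smooth. They also studied the misclassification error when the decision boundary is piecewise smooth and $\eta$ has no smoothness. There they confine the network output to a short interval, and their rates are in general slower than the hinge loss rates of \cite{kim}. They point out this gap and ask whether differently built networks trained with the logistic loss could be optimal \cite[Section 3]{zsz}.

The gap could come from the analysis, from the architecture, or from the loss. A lower bound for one family of networks does not distinguish the last two explanations. We therefore ask: \emph{what is the best misclassification rate of \eqref{erm} when the hypothesis space may be designed freely?} We require only that the output can be shifted by a constant and, for some results, scaled down. Our contributions are the following.

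\begin{itemize}
\item We prove a lower bound that holds for every such space and every way of choosing among near-minimizers (Theorem \ref{thm:lower}). It remains valid when the output is truncated at a sufficiently large constant.
\item Under Massart noise we determine the best possible rate up to logarithmic factors. We do so for halfspaces, for all VC classes with infinite star number, and for piecewise smooth boundaries with margin exponent at most one (Corollaries \ref{cor:upper}, \ref{cor:vc} and \ref{cor:pw}). In each case, the sample size needed for excess error $\e$ is $1/\e$ times the one that suffices for the hinge loss.
\item For Lipschitz boundaries with margin exponent at least one, we determine the best exponent for every noise exponent in $\{0\}\cup[1,\infty]$. It is the exponent of the histogram rule (Corollary \ref{cor:pw}).
\end{itemize}

Table \ref{tab} lists some special cases. The rest of this section fixes notation, hypothesis spaces and distributions. Section \ref{sec:main} states the results, Section \ref{sec:related} discusses earlier work and the role of our assumptions, and Section \ref{sec:concl} concludes. All proofs are in Appendix \ref{app}.

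\begin{table}[h]
\centering
\begin{tabular}{lccc}
\hline
Model & Hinge, upper & Logistic, lower & Logistic, upper\\
\hline
Halfspaces, Massart noise & $d/n$ & $(d/n)^{1/2}$ & $(d/n)^{1/2}$\\
Halfspaces, no noise condition & $(d/n)^{1/2}$ & $(d/n)^{1/3}$ & $(d/n)^{1/4}$\\
H\"older boundary, Massart noise & $n^{-\frac{\beta}{\beta+d-1}}$ & $n^{-\frac{\beta}{2\beta+d-1}}$ & $n^{-\frac{\beta}{2\beta+d-1}}$\\
Lipschitz boundary, no noise condition & $n^{-\frac1{d+1}}$ & $n^{-\frac1{d+2}}$ & $n^{-\frac1{d+2}}$\\
\hline
\end{tabular}
\caption{Rates up to logarithmic factors, with margin exponent one in the last two rows. The lower bounds hold for every admissible space, and the upper bounds for some admissible space.}\label{tab}
\end{table}

\subsection{Conventions and Notations}

We write $\vee$ and $\wedge$ for maximum and minimum, $|S|$ for the size of a finite set $S$, and $\one_S$ for its indicator. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide factors that depend only on the fixed parameters of the model. The logistic function is $\sigma(z)=1/(1+\mathrm e^{-z})$. For $a\in[0,1]$ put
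\[
L_a(z)=a\phi(z)+(1-a)\phi(-z)=\log(1+\mathrm e^z)-az ,
\]
so that $L_a'=\sigma-a$. Truncation is $T_Fz=(z\wedge F)\vee(-F)$, and $T_\infty$ is the identity. We write $P\psi$ and $P_n\psi$ for the expectation and the sample mean of $\psi$. Estimators and suprema are assumed measurable, and $n\ge3$.

\subsection{Hypothesis Spaces with a Free Bias}

A set $\mc G$ of measurable real functions on $[0,1]^d$ \emph{has a free bias} if
\[
0\in\mc G\qquad\text{and}\qquad g+b\in\mc G\quad\text{for all }g\in\mc G,\ b\in\R .
\]
It is \emph{admissible} if moreover $\alpha g\in\mc G$ for all $g\in\mc G$ and $\alpha\in[0,1]$. We write $T_F\mc G=\{T_F\circ g:g\in\mc G\}$.

Any network whose last layer is affine, with an unconstrained bias and weights in a ball around zero, defines an admissible space. This is true for all depths, widths and activations, and under any constraint on the hidden layers. Convolutional networks and transformers of this form are included. So are decision trees with real leaf values, kernel balls with an offset, and the sparse ReLU spaces of \cite{zsz} once an output bias is added.

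\subsection{Classes of Distributions}

All distributions satisfy the \emph{noise condition} \cite{tsy}
\begin{equation}\label{noise}
P_X(|2\eta-1|\le t)\le c_1t^{s_1}\qquad\text{for }0<t\le t_1 ,
\end{equation}
with fixed $s_1\in[0,\infty]$, $c_1>0$ and $t_1\in(0,1)$. For $s_1=\infty$ this is Massart's condition, $|2\eta-1|>t_1$ almost surely. For $s_1=0$ we take $c_1=1$, so the condition is void. Put
\begin{equation}\label{kappa}
\delta=\frac1{1+s_1},\qquad
\kappa=\begin{cases}\delta,&s_1\in\{0\}\cup[1,\infty],\\ 1/2,&0<s_1<1.\end{cases}
\end{equation}

For a class $\mc C$ of $\{-1,1\}$-valued functions, $\mc H(\mc C)$ is the set of distributions that satisfy \eqref{noise} and whose Bayes classifier $\sgn(2\eta-1)$ agrees almost surely with a member of $\mc C$.

Our second model is that of \cite[Theorem 2.5]{zsz}. Let $\mc B_r^\beta$ be the ball of radius $r$ in the H\"older space of order $\beta$ on $[0,1]^{d-1}$. The norm is the largest uniform norm of a derivative of order less than $\beta$, plus the largest H\"older seminorm of a derivative of order $\lceil\beta\rceil-1$. A \emph{piece} is a set
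\[
A=\bigcap_{i=1}^I\{x\in[0,1]^d:(x)_{j_i}\ge g_i(x_{-j_i})\},\qquad g_i\in\mc B_r^\beta ,
\]
where $(x)_j$ is the $j$-th coordinate and $x_{-j}$ omits it. Its boundary consists of the points of $A$ with $(x)_{j_i}=0\vee g_i(x_{-j_i})$ for some $i$. Let $C$ equal $1$ on $\Theta$ disjoint pieces and $-1$ elsewhere, and let $\Delta_C(x)$ be the Euclidean distance from $x$ to the union of their boundaries. Then $\Hpw$ consists of the distributions that satisfy \eqref{noise} and whose Bayes classifier agrees almost surely with such a $C$, subject to the \emph{margin condition}
\begin{equation}\label{margin}
P_X(\Delta_C\le t)\le c_2t^{s_2}\qquad\text{for }0<t\le t_2 .
\end{equation}
We fix $d\ge2$, $\beta\ge1$, $r\ge3$, $I\ge2$, $\Theta\ge1$, $s_2,c_2\in(0,\infty)$ and $t_2\in(0,1/4]$, and put
\[
\chi=\frac{d-1}{\beta s_2}.
\]

\section{Main Results}\label{sec:main}

\subsection{Main Upper Bounds}

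We first describe the architecture that will attain our lower bounds under Massart noise. For a classifier $C$ and real numbers $a,b$, define a \emph{correction step} by
\[
(\Pi_{C,a,b}f)(x)=\begin{cases}f(x)\vee a,&C(x)=1,\\ f(x)\wedge b,&C(x)=-1.\end{cases}
\]
Let $\mc L_k(\mc C)$ consist of the functions $\Pi_{C_k,a_k,b_k}\cdots\Pi_{C_1,a_1,b_1}b_0$, with $C_i\in\mc C$ and real parameters $b_0,a_i,b_i$. Applying a nondecreasing map to such a function is the same as applying it to every parameter. Hence $\mc L_k(\mc C)$ is admissible. For bounded $f$ and large $M$,
\[
\Pi_{C,a,b}f=\big(f\vee(a+M(C-1))\big)\wedge\big(b+M(C+1)\big).
\]
Thus each member of $\mc L_k(\mc C)$ is a ReLU network with $O(k)$ units placed on top of $k$ classifiers from $\mc C$.

\begin{thm}\label{thm:upper}
Let $\mc C$ have VC dimension at most $V$, where $V\ge1$. Let $P$ be any distribution and $t\in(0,1]$. Put $\mu=P_X(|2\eta-1|\le t)$ and $e_P=\inf_{C\in\mc C}P_X(C\ne\sgn(2\eta-1))$. With an absolute constant $K$, every logistic ERM over $\mc L_k(\mc C)$ satisfies
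\begin{equation}\label{uplog}
\E\,\mc E_P(\hat f_n)\le K\log n\left[t\mu+\frac1t\left(e_P+\frac1k+\frac{kV\log n}n\right)\right],
\end{equation}
and every hinge ERM over $\mc L_1(\mc C)$ satisfies
\begin{equation}\label{uphinge}
\E\,\mc E_P(\hat f_n)\le K\left[t\mu+e_P+\frac{V\log n}{tn}\right].
\end{equation}
\end{thm}

The bound \eqref{uplog} contains no approximation error for $\eta$, and it holds even when the excess logistic risk stays large. In exchange it contains the term $1/k$, which has no counterpart in \eqref{uphinge}.

\begin{cor}\label{cor:upper}
Each rate below bounds $\sup_P\E\,\mc E_P(\hat f_n)$ for an ERM over an admissible space, up to a constant times a power of $\log n$.
\begin{enumerate}
\item[(1)] On $\mc H(\mc C)$, with $\mc C$ as in Theorem \ref{thm:upper}, the logistic loss attains $(V/n)^{1/(2+2\delta)}$ and the hinge loss attains $(V/n)^{1/(1+\delta)}$.
\item[(2)] On $\Hpw$, the logistic loss attains $n^{-1/((1+\delta)(2+\chi))}$ and the hinge loss attains $n^{-1/(1+\delta+\chi)}$.
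\item[(3)] On $\Hpw$, the logistic loss over histograms attains $n^{-1/(1+\delta+d/s_2)}$.
\end{enumerate}
\end{cor}

The hinge rate in (1) is the minimax rate for VC classes; see \cite{mn,hwx}.

\subsection{Main Lower Bounds}

Our main theorem shows that a trade-off like the one in \eqref{uplog} is present for every admissible space. It needs the following combinatorial property of the model.

Let $k,V$ be positive integers, $m=kV$ and $\rho\in(0,1]$. Consider disjoint \emph{blocks} $B_1,\dots,B_k$ of $V$ points each, their union $B$, and one further point $x_0$. A set $\mc H$ of distributions \emph{contains a $(k,V,\rho)$-star} if, for some such points, it contains every $P$ that is supported on $B\cup\{x_0\}$, satisfies \eqref{noise}, and is of one of two types:
\begin{enumerate}
\item[(a)] each point of $B$ has mass at most $\rho/m$, and all atoms with $\eta\ge1/2$ lie in a single block;
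\item[(b)] $\eta<1/2$ at all atoms in $B$, and $\eta(x_0)>1/2$ if $x_0$ is an atom.
\end{enumerate}
So the Bayes classifier may be arbitrary on any one block, but it is never required to be nontrivial on two.

\begin{thm}\label{thm:lower}
There are constants $c>0$ and $F_0<\infty$, depending only on $(s_1,c_1,t_1)$, with the following property. Suppose that $\mc H$ contains a $(k,V,\rho)$-star and that $1/c\le kV\le c\rho n/k$. Then for every admissible $\mc G$, every $F\in[F_0,\infty]$ and every logistic ERM $\hat f_n$ over $T_F\mc G$,
\begin{equation}\label{main}
\sup_{P\in\mc H}\E\,\mc E_P(\hat f_n)\ge c\min\left\{\frac\rho k,\ \left(\frac{kV}n\right)^{\frac1{1+\kappa}}\right\}.
\end{equation}
If $s_1=\infty$, it suffices that $\mc G$ has a free bias.
\end{thm}

In the next two corollaries, $\mc G$, $F$ and $\hat f_n$ are as in Theorem \ref{thm:lower} and may depend on $n$ in any way. Recall from \cite{hy} that $\mc C$ has \emph{infinite star number} if there are arbitrarily large finite sets $S$ and classifiers $C_0\in\mc C$ such that, for each $x\in S$, some member of $\mc C$ differs from $C_0$ on $S$ exactly at $x$.

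\begin{cor}\label{cor:vc}
Let $\mc C$ be the class of halfspaces in dimension $d\ge2$. If $n/d$ is large enough, then
\[
\sup_{P\in\mc H(\mc C)}\E\,\mc E_P(\hat f_n)\gtrsim(d/n)^{\frac1{2+\kappa}},
\]
with constants depending only on $(s_1,c_1,t_1)$. For every $\mc C$ with infinite star number, the same bound holds with $d$ replaced by $1$.
\end{cor}

\begin{cor}\label{cor:pw}
For all sufficiently large $n$,
\[
\sup_{P\in\Hpw}\E\,\mc E_P(\hat f_n)\gtrsim n^{-\frac1{1+\kappa+\chi+(1\wedge s_2^{-1})}} .
\]
\end{cor}

If $s_1\in\{0\}\cup[1,\infty]$, then $\kappa=\delta$, and both lower bounds are polynomially slower than the hinge rates in Corollary \ref{cor:upper}. They agree with the logistic upper bounds, up to logarithmic factors, in three situations:
\begin{itemize}
\item halfspaces, and VC classes with infinite star number, when $s_1=\infty$;
\item $\Hpw$ when $s_1=\infty$ and $s_2\le1$, where the rate is $n^{-1/(2+\chi)}$;
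\item $\Hpw$ when $\beta=1$, $s_2\ge1$ and $s_1\in\{0\}\cup[1,\infty]$, where the rate is that of the histogram.
\end{itemize}

Theorem \ref{thm:lower} rests on the following structural result. It turns a statistical guarantee into a statement about the functions that $\mc G$ contains.

\begin{thm}\label{thm:shatter}
There are constants $c_0>0$, $F_0<\infty$ and integers $Z>H\ge200$, depending only on $t_1$, with the following property. Let $\mc H$ contain a $(k,V,\rho)$-star with $m=kV\ge1/c_0$, let $\mc G$ have a free bias, and let $F\in[F_0,\infty]$. Suppose that some logistic ERM over $T_F\mc G$ satisfies
\[
\sup_{P\in\mc H}\E\,\mc E_P(\hat f_n)\le\e,\qquad\text{where}\quad\e+\frac mn\le\frac{c_0\rho}k .
\]
Then there are $J\subset B$ with $|J|\ge c_0m$ and $h\in[H,Z]$ such that, for every $S\subset J$, some $g_S\in\mc G$ satisfies $|g_S-h\one_S|\le1$ on $J\cup\{x_0\}$.
\end{thm}

Here is the idea. Fix a pattern on all $k$ blocks, and let $g\in\mc G$ nearly maximize a reward for reproducing it. Suppose $g$ misses many points of the pattern in some block. We shift $g$ and build a distribution in which these points have Bayes label $+1$ and all other atoms have Bayes label $-1$. The masses and the values of $\eta$ are chosen so that any loss of reward is also an increase of logistic risk. The ERM must then stay near the shifted $g$, and it misclassifies the missed points. The Bayes classifier of this distribution is simple, because the rest of the pattern is stored in the \emph{size} of $2\eta-1$. Hence a space with a good ERM reproduces many patterns. Such a space also fits noise on order $kV$ points, which gives the second term in \eqref{main}.

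\section{Discussions on Related Work}\label{sec:related}

We first compare with \cite{zsz}. Under Massart noise, Theorem 2.5 there gives the rate $n^{-1/(1+\chi)}$, up to logarithmic factors, for networks bounded by $F=t_1\wedge\frac12$. For finite $s_1$ it lets $F$ tend to zero. On such short intervals the logistic loss is nearly linear, as the hinge loss is. Corollary \ref{cor:pw} shows that some restriction of this kind is needed: with a free bias and a truncation level above a constant, no architecture retains that rate. Our results do not concern smooth $\eta$. For that setting, \cite{zsz2} proves optimal rates for the hinge loss and suggests that the logistic loss may be suboptimal. Hinge loss rates for smooth boundaries are due to \cite{kim}. We include \eqref{uphinge} only to confirm that admissibility does not itself slow down learning.

Calibration inequalities \cite{bjm} for smooth losses lose a square root, and this cannot be improved \cite{fw,zsz}. That fact limits one method of proof. It gives no lower bound for an estimator, and Theorem \ref{thm:upper} indeed avoids the excess logistic risk altogether.

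Lower bounds for convex surrogates over linear predictors appear in \cite{ls,blss,dgt}. The closest precedent for our formulation is due to Daniely, Linial and Shalev-Shwartz \cite{dls}. They also minimize over a fixed set of functions together with a free bias, and they bound approximation ratios for agnostic learning when that set is a kernel ball or lies in a space of limited dimension. These results use linear structure and apply to the hinge loss too. Theorem \ref{thm:lower} uses no linear structure, already applies in the plane, and separates the two losses.

The proof of \eqref{uplog} compares a minimizer with a corrected copy of itself. B{\l}asiok et al.\ \cite{bghkn} used this idea to show that loss minimization gives multicalibration for all but a few network sizes. The spaces $\mc L_k(\mc C)$ are relatives of decision lists \cite{rivest} and of the lists of corrections in \cite{th}. Lemma \ref{lem:delete} lets us treat every size $k$. Our stars are a block version of the star sets of \cite{hy}, and Lemma \ref{lem:offset} is the offset symmetrization argument of \cite{lrs}.

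Three features of Theorem \ref{thm:lower} deserve comment. First, the free bias cannot be dropped. Over a class of $\{-1,1\}$-valued functions, minimizing the logistic loss is the same as minimizing the training error. In particular, the theorem does not cover the spaces of \cite{zsz} without an added bias. Second, the hard distributions have atoms, and a bound for all spaces and all ERMs must use them. Under a marginal without atoms, any estimator can be altered at the sample points to become an ERM over all measurable functions. Third, the space is fixed before the data are seen. Penalized estimators, validation and early stopping are outside the theorem.

\section{Conclusion}\label{sec:concl}

For models with a free output bias, empirical logistic risk minimization is polynomially suboptimal for learning a decision boundary, whatever the architecture. Under Massart noise, for halfspaces and for smooth boundaries with margin exponent at most one, the extra cost in sample size is a factor $1/\e$ up to logarithms. We have not determined the best exponent outside the three situations listed after Corollary \ref{cor:pw}. For example, for halfspaces without a noise condition it lies between $1/4$ and $1/3$. The constants in our lower bounds are very small, so the results concern rates and do not predict behavior at moderate sample sizes.

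\appendix

\section{Proofs of the Main Results}\label{app}

Each proof uses only results established before it. Auxiliary letters are local to their proofs, except for the constants fixed in Appendix \ref{app:lemmas}.

\subsection{Proof of Theorem \ref{thm:upper} and Corollary \ref{cor:upper}}

\begin{lem}\label{lem:delete}
Fix a representation of $f\in\mc L_{k+1}(\mc C)$ and a point $x$. For all but at most two of the $k+1$ steps, deleting that step leaves $f(x)$ unchanged.
\end{lem}
\begin{proof}
At $x$, each step has the form $z\mapsto z\vee c$ or $z\mapsto z\wedge c$. Let $y=f(x)$. Call a step decisive if it is $z\vee c$ with $c\ge y$, or $z\wedge c$ with $c<y$. A decisive step determines whether the current value is at least $y$, and no other step changes this property. So the output remains at least $y$ when we delete any step other than the last decisive one. Symmetrically, the output remains at most $y$ with at most one exception.
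\end{proof}

\begin{lem}\label{lem:offset}
Let $\Psi$ be a uniformly bounded class with at most $\mc N$ restrictions to any $n$ points. For $\lambda>0$,
\[
\E\sup_{\psi\in\Psi}\big[P(\psi-\lambda\psi^2)-P_n(\psi+\lambda\psi^2)\big]\le\frac{\log\mc N}{\lambda n}.
\]
\end{lem}
\begin{proof}
Introduce an independent copy of the sample and independent random signs $\epsilon_i$. Symmetrization bounds the left side by $\frac2n\E\sup_\psi S_\psi$, where $S_\psi=\sum_i(\epsilon_i\psi_i-\lambda\psi_i^2)$ and $\psi_i=\psi(X_i,Y_i)$. Given the sample, $\E\,\mathrm e^{2\lambda S_\psi}\le1$ because $\cosh u\le\mathrm e^{u^2/2}$. Jensen's inequality gives $\E\sup_\psi S_\psi\le(\log\mc N)/(2\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Fix $C\in\mc C$. Let $\mc X_3=\{C\ne\sgn(2\eta-1)\}$ and $e=P_X(\mc X_3)$. Split the complement of $\mc X_3$ into $\mc X_1$, where $|2\eta-1|>t$, and the rest $\mc X_2$. If $\mc E_1(f)$ is the contribution of $\mc X_1$ to $\mc E_P(f)$, then
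\begin{equation}\label{split}
\mc E_P(f)\le\mc E_1(f)+t\mu+e .
\end{equation}

\emph{Logistic loss.} Let $\ell=\lceil\log n\rceil$. Truncate all parameters of $\hat f_n$ to $[-\ell,\ell]$ and round them down to multiples of $1/n$. The resulting $f\in\mc L_k(\mc C)$ has the same sign as $\hat f_n$, and its empirical risk is within $3/n$ of the infimum. By Sauer's lemma \cite{sauer}, the functions obtainable in this way have at most $\mc N=(n+1)^{kV}(2\ell n+1)^{2k+1}$ restrictions to $n$ points. Thus $\log\mc N\lesssim kV\log n$.

Let $f'=\Pi_{C,t,-t}f$. Deleting a uniformly chosen step from $f'$ gives a member of $\mc L_k(\mc C)$. By Lemma \ref{lem:delete}, the value at each point changes by at most $4\ell/k$ on average. Since $\phi$ is $1$-Lipschitz,
\begin{equation}\label{compare}
P_n[\phi(Yf)-\phi(Yf')]\le\frac{4\ell}k+\frac3n .
\end{equation}
Put $w=(t-Cf)_+\in[0,2\ell]$, so that $Cf'=Cf+w$. For $0\le v\le2\ell$ we have $\sigma(t)-\sigma(t-v)\ge(v\wedge1)/6\ge v/(12\ell)$. Also $\sigma(t)\le\frac12+\frac t4$. With $\gamma=1/(24\ell)$, this gives
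\[
\phi(Yf)-\phi(Yf')=\int_{t-w}^t\Big(\frac{1+YC}2-\sigma(z)\Big)\mathrm dz\ge\zeta+\gamma w^2,\qquad\zeta:=w\Big(\frac{YC}2-\frac t4\Big).
\]
The function $\psi=\zeta+\gamma w^2/2$ satisfies $|\psi|\le w$. Lemma \ref{lem:offset} with $\lambda=\gamma/4$ and \eqref{compare} yield
\[
\E\,P\Big(\zeta+\frac{\gamma w^2}4\Big)\le\frac{4\ell}k+\frac3n+\frac{96\ell\log\mc N}n .
\]
Now take the conditional mean of $\zeta+\gamma w^2/4$ given $X=x$. On $\mc X_1$ it is at least $w|2\eta-1|/4$, and $w\ge t$ at misclassified points. On $\mc X_2$ it is at least $-tw/4+\gamma w^2/4\ge-\frac32\ell t^2$. On $\mc X_3$ it is at least $-2\ell$. Hence
\[
P\Big(\zeta+\frac{\gamma w^2}4\Big)\ge\frac t4\mc E_1(f)-\frac32\ell t^2\mu-2\ell e .
\]
Combine this with \eqref{split} and take the infimum over $C$ to get \eqref{uplog}.

\emph{Hinge loss.} Truncate to $[-1,1]$ and round down as before. Since $C\in\mc L_1(\mc C)$, the function $w=1-Cf\in[0,2]$ satisfies $P_n(YCw)\le2/n$. Take $\psi=w(YC-t/4)$, so that $\psi^2\le4w$, and $\lambda=t/16$. Lemma \ref{lem:offset} gives
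\[
\E\,P\big[w(YC-t/2)\big]\le\frac2n+\frac{16\log\mc N}{tn},
\]
now with $k=1$. Conditioning on $X$ shows that $P[w(YC-t/2)]\ge\mc E_1(f)/2-t\mu-3e$. This proves \eqref{uphinge}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:upper}]
For $\e\in(0,1]$ take $t=t_1\e^\delta$, so that $t\mu\lesssim\e$ by \eqref{noise}. With $k=\lceil\e^{-1-\delta}\rceil$, the bound \eqref{uplog} is $O(\e\log^2n)$ whenever $e_P\lesssim\e^{1+\delta}$ and $V\lesssim n\e^{2+2\delta}$. The bound \eqref{uphinge} is $O(\e\log n)$ whenever $e_P\lesssim\e$ and $V\lesssim n\e^{1+\delta}$. This proves (1), which is trivial if $V>n$.

For (2) and (3), note that by continuity a segment from a point of a piece to a point outside it meets the boundary of that piece. Let $0<\xi\le t_2$. The logarithm of the uniform $\xi$-covering number of $\mc B_r^\beta$ is $O(\xi^{-(d-1)/\beta})$ \cite[Theorem 2.7.1]{vw}. So each $g_i$ can be replaced by a function $\tilde g_i$, from a fixed finite set of that logarithmic size, with $g_i\le\tilde g_i\le g_i+\xi$. This shrinks each piece. If a point is removed, lowering one of its coordinates by less than $\xi$ reaches the boundary of the piece. By \eqref{margin}, the resulting finite class has $e_P\le c_2\xi^{s_2}$ and $V\lesssim\xi^{-(d-1)/\beta}$. Taking $\xi^{s_2}\asymp\e^{1+\delta}$ for the logistic loss and $\xi^{s_2}\asymp\e$ for the hinge loss proves (2).

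For (3), partition $[0,1]^d$ into $O(\xi^{-d})$ cubes of diameter at most $\xi$, and let $\mc C$ contain all classifiers that are constant on cubes. Again $e_P\le c_2\xi^{s_2}$, and $V\lesssim\xi^{-d}$. The majority vote in each cube is a hinge ERM over $\mc L_1(\mc C)$. It is also the sign of a logistic ERM over the admissible space of all functions constant on cubes. Apply \eqref{uphinge} with $\xi^{s_2}\asymp\e$.
\end{proof}

\subsection{Three Lemmas for the Lower Bounds}\label{app:lemmas}

The first lemma passes from the sample to the population without any assumption on the size of $\mc G$.

\begin{lem}\label{lem:transfer}
Let $\eta_1\in(0,\frac12)$, $U\ge\log(4/\eta_1)$, $F\in[U,\infty]$ and $\theta>0$. Let $P_X$ consist of at most $M$ atoms $x$, with masses $w_x$ and $\eta(x)\in[\eta_1,1-\eta_1]$. Suppose that a logistic ERM over $T_F\mc G$ has $\E\,\mc E_P(\hat f_n)\le\e$. If $v\in\mc G$ and $|v|\le U$ at the atoms, then there is $u\in T_U\mc G$ with $\mc E_P(u)\le3\e$ and
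\[
\sum_xw_x\big[L_{\eta(x)}(u(x))-L_{\eta(x)}(v(x))\big]\le\theta\sum_xw_x(u(x)-v(x))^2+\frac{K_1M}n ,
\]
where $K_1$ depends only on $\eta_1$ and $\theta$.
\end{lem}
\begin{proof}
Let $N_x^\pm$ count the observations equal to $(x,\pm1)$. Put
\[
\zeta_x=|N_x^+/n-w_x\eta(x)|+|N_x^-/n-w_x(1-\eta(x))|,\qquad W=\sum_x\zeta_x^2/w_x .
\]
Then $\E W\le2M/n$. By Markov's inequality, some sample has both $W\le6M/n$ and $\mc E_P(\hat f_n)\le3\e$. Fix it and let $u=T_U\hat f_n$, which has the same sign as $\hat f_n$.

If $\zeta_x\le\eta_1w_x/2$, both labels have relative frequency at least $\eta_1/4\ge\sigma(-U)$ at $x$. The empirical loss at $x$ is then convex with its minimum in $[-U,U]$, so truncation does not increase it. At any other atom, truncation increases the empirical risk by at most $(w_x+\zeta_x)\phi(U)\le6\zeta_x^2/(\eta_1^2w_x)$. Since $T_Fv=v$ at the atoms, \eqref{erm} gives
\[
P_n[\phi(Yu)-\phi(Yv)]\le\frac1n+\frac{6W}{\eta_1^2}.
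\]
Replacing $P_n$ by $P$ changes the left side by at most
\[
\sum_x\zeta_x|u(x)-v(x)|\le\theta\sum_xw_x(u(x)-v(x))^2+\frac W{4\theta}.\qedhere
\]
\end{proof}

The second lemma extracts a shattered set from patterns that are only partly reproduced. In our applications, $D'$ is where a function is known to be high, and the function is known to be low outside $W_D$.

\begin{lem}\label{lem:sauer}
For $\gamma\in(0,1]$ and a number $N$ of colors, there is $c>0$ such that the following holds whenever $m=|B|\ge1/c$. Let $l=\lfloor2^{-4/\gamma}m\rfloor$. Suppose that each $D\subset B$ of size $l$ is given a color and sets $D'\subset D\subset W_D\subset B$, with $|D'|\ge\gamma l$ and $|W_D|\le2l$. Then there are a color and a set $J\subset B$ with $|J|\ge cm$ such that every $S\subset J$ satisfies $S=J\cap D'=J\cap W_D$ for some $D$ of that color.
\end{lem}
\begin{proof}
We may shrink each $D'$ to size $l'=\lceil\gamma l\rceil$. A given set of size $l'$ lies in a fraction at most $(l/m)^{l'}\le2^{-4l}$ of the sets of size $l$. So there are at least $2^{4l}$ distinct sets $D'$, and we keep one $D$ for each.

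A uniformly random $J_0\subset B$ satisfies $J_0\cap W_D=D'$ with probability at least $2^{-2l}$. Hence, for some $J_0$, this equation holds for at least $2^{2l}/N\ge2^l$ of the kept sets, all of one color. By Sauer's lemma, the corresponding sets $D'$ shatter a set $J$ with $(\mathrm em/|J|)^{|J|}\ge2^l$. This forces $|J|\ge cm$. Finally $J\subset J_0$, so $J\cap W_D=J\cap D'$ for all these sets.
\end{proof}

We now fix constants that depend only on $t_1$. Let $\eta_0=(1-t_1)/4$. A distribution with $\eta\notin(\eta_0,1-\eta_0)$ at every atom satisfies \eqref{noise}, and has $|2\eta-1|\ge1/2$. Choose an integer $H\ge200$ with $\mathrm e^{2-H/2}\le\eta_0/16$, and set
\begin{gather*}
R=11/\eta_0,\qquad\tau_0=H+1+R+\log(2/\eta_0),\qquad Z=\lceil5\tau_0/\eta_0\rceil,\\
\eta_1=\eta_0\,\sigma(-Z-1),\qquad U=F_0=\log(4/\eta_1),\qquad\lambda_0=\sigma'(U).
\end{gather*}
Then $U\ge Z+3$, and
\begin{equation}\label{convex}
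L_a(u)-L_a(v)\ge(\sigma(v)-a)(u-v)+\frac{\lambda_0}2(u-v)^2\qquad\text{for }|u|,|v|\le U .
\end{equation}
Let $q$ be a $C^2$ function with
\[
q(z)=z+1\quad(z\le H),\qquad q(z)=Z(\mathrm e^{Z-z}-1)\quad(z\ge H+1),
\]
which on $[H,H+1]$ is a pointwise convex combination of these two expressions. Then $q>0$ exactly on $(-1,Z)$, $q(z)\ge z+1$ for $z\le Z-1$, and $q''$ is bounded. Put $Q=\max q$ and $q_0(z)=Q(1-z^2)$. The two \emph{rewards} are
\[
G=q\vee0,\qquad G_0=q_0\vee0 .
\]

The third lemma shows that a loss of reward can be dominated by an increase of logistic risk, using conditional probabilities that stay away from $1/2$. Given $\tau$ and $\theta$, say that a pair $(\omega,a)$ \emph{supports} a reward $\Gamma$ at $z$ if $a\in[\eta_1,1-\eta_1]$ and
\begin{equation}\label{support}
\omega\big[L_a(y-\tau)-L_a(z-\tau)\big]\ge\Gamma(z)-\Gamma(y)+2\theta\omega(y-z)^2\qquad\text{whenever }|y-\tau|\le U .
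\end{equation}

\begin{lem}\label{lem:support}
There is $\Omega\ge2$, depending only on $t_1$, such that the following holds with $\theta=\frac{\lambda_0}8\wedge\frac1{8\Omega U^2}$ for every $\tau\in[\tau_0,Z]$.
\begin{enumerate}
\item[(i)] Let $\Gamma\in\{G,G_0\}$, $\Gamma(z)>0$ and $z\le H+1+R$. For every $\omega\ge\Omega$ there is $a\le\eta_0$ such that $(\omega,a)$ supports $\Gamma$ at $z$.
\item[(ii)] Let $H+1+R<z<Z$ and $z\le\tau+2$. Some pair with $1\le\omega\le\Omega$ and $a\le\eta_0$ supports $G$ at $z$.
\item[(iii)] Let $\tau=\tau_0$ and $-1<z\le H$. Some pair with $1\le\omega\le2$ and $a=1-\eta_0$ supports $G$ at $z$.
\end{enumerate}
\end{lem}
\begin{proof}
In all cases $|z-\tau|\le Z+1$. Put $p=\sigma(z-\tau)$ and $p_*=\sigma(-Z-1)$, so that $p\ge p_*$. If $\omega\le\Omega$, the last term of \eqref{support} is at most $1$.

(i) Here $p\le\mathrm e^{z-\tau}\le\eta_0/2$. Let $\tilde q\in\{q,q_0\}$ be the function with $\Gamma=\tilde q\vee0$. Since $\Gamma\ge\tilde q$, with equality at $z$,
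\[
\Gamma(z)-\Gamma(y)\le-\tilde q'(z)(y-z)+\tfrac12\|\tilde q''\|_\infty(y-z)^2 .
\]
Take $a=p+\tilde q'(z)/\omega$. If $\Omega$ is large, then $|a-p|\le p_*/2$ and $\omega\lambda_0\ge2\|\tilde q''\|_\infty$. Thus $\eta_1\le a\le\eta_0$, and \eqref{convex} gives \eqref{support}.

(ii) Here $|q'(z)|=G(z)+Z$. Take $a=\eta_0p$ and $\omega=|q'(z)|/(p-a)$. Then $\omega\ge1$, and $\omega$ is bounded by a constant, which we may assume is at most $\Omega$. For $y\ge H+1$, convexity of $q$ on $[H+1,\infty)$ gives $G(z)-G(y)\le|q'(z)|(y-z)$, and \eqref{convex} gives \eqref{support}. For $y<H+1$ we have $z-y>R$. Since $\log(1+\mathrm e^{z-\tau})\le\mathrm e^{z-\tau}\le(1+\mathrm e^2)p\le9p$,
\[
L_a(y-\tau)-L_a(z-\tau)\ge aR-9p=2p .
\]
So the left side of \eqref{support} is at least $2|q'(z)|\ge G(z)+1$, which suffices.

(iii) Again $p\le\eta_0/2$, so $\omega=1/(a-p)$ lies in $[1,2]$. For $y\le Z-1$ we have $G(z)-G(y)\le z-y$, and \eqref{convex} gives \eqref{support}. For $y>Z-1$,
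\[
L_a(y-\tau_0)\ge\eta_0(Z-1-\tau_0)\ge4\tau_0,\qquad L_a(z-\tau_0)\le\tau_0+2 .
\]
So the left side of \eqref{support} is at least $3\tau_0-2\ge H+2\ge G(z)+1$.
\end{proof}

From now on, Lemma \ref{lem:transfer} is used with these values of $\eta_1$, $U$ and $\theta$.

\subsection{Proof of Theorem \ref{thm:shatter}}

\emph{Step 1: an extremal function.} Let $\gamma=1/(2QZ)$ and $l=\lfloor2^{-4/\gamma}m\rfloor$. For small $c_0$ we have $l\asymp m$. Fix $D\subset B$ with $|D|=l$. Set $\Gamma_x=G$ for $x\in D$, $\Gamma_x=G_0$ for $x\in B\setminus D$, and $\Gamma_{x_0}=mG_0$. Put
\[
\Phi(g)=\sum_{x\in B\cup\{x_0\}}\Gamma_x(g(x)),\qquad\Lambda=\frac m\rho\Big(\e+\frac mn\Big).
\]
The hypothesis says that $k\Lambda\le c_0m$. Since $\Phi$ is bounded and $0\in\mc G$, there is $g\in\mc G$ with
\[
\Phi(g)\ge\sup_{\mc G}\Phi-\Lambda\qquad\text{and}\qquad\Phi(g)\ge\Phi(0)=l+(2m-l)Q .
\]
Call $x$ \emph{live} if $\Gamma_x(g(x))>0$, and \emph{dead} otherwise. Because $G,G_0\le Q$, the second inequality implies
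\[
|\{\text{live points of }D\}|\ge\frac lQ+|\{\text{dead points of }B\setminus D\}|+m\,\one\{x_0\text{ is dead}\}.
\]
The left side is at most $l<m$. Hence $x_0$ is live, $B\setminus D$ has at most $l$ dead points, and $D$ has at least $l/Q$ live points.

\emph{Step 2: a test distribution.} Let $N(y)$ be the number of live points with $g(x)>y$. Consider a threshold $\tau$ and a set $A$ of one of two kinds:
\begin{enumerate}
\item[(I)] $\tau\in[\tau_0,Z]$, and $A$ consists of the live points with $\tau+1<g(x)\le\tau+2$;
\item[(II)] $\tau=\tau_0$, and $A$ consists of the live points of $D\cap B_j$ with $g(x)\le H$, for one $j$.
\end{enumerate}
We claim that, for a constant $K$ depending only on $t_1$,
\begin{equation}\label{claim}
|A|\le K\big(N(\tau+2)+\Lambda\big).
\end{equation}

The atoms of the test distribution $P$ are the live points with $g(x)\le\tau+2$. For each atom $x\in B$, Lemma \ref{lem:support} supplies a pair $(\omega_x,\eta(x))$ with $1\le\omega_x\le\Omega$ that supports $\Gamma_x$ at $g(x)$. We use part (iii) for the points of $A$ in case (II). For all other atoms we use part (i) with $\omega_x=\Omega$, or part (ii). Give $x$ the mass $w_x=\lambda\omega_x$, where $\lambda=\rho/(2\Omega m)$. The remaining mass $w_{x_0}\ge1/2$ goes to $x_0$. We obtain $\eta(x_0)$ from part (i), applied to $G_0$ with $\omega=w_{x_0}/(\lambda m)\ge\Omega$.

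This $P$ satisfies \eqref{noise} and is of type (a), so $P\in\mc H$. By \eqref{support}, for every atom $x$ and $|y-\tau|\le U$,
\begin{equation}\label{atom}
w_x\big[L_{\eta(x)}(y-\tau)-L_{\eta(x)}(g(x)-\tau)\big]\ge\lambda\big[\Gamma_x(g(x))-\Gamma_x(y)\big]+2\theta w_x(y-g(x))^2 .
\end{equation}

Apply Lemma \ref{lem:transfer} to $v=g-\tau\in\mc G$, with $M=2m$. Because the bias is free, the resulting function can be written as $u=T_U(g'-\tau)$ with $g'\in\mc G$. We have $\Gamma_x(u(x)+\tau)=\Gamma_x(g'(x))$, since both sides vanish when the truncation is active. Summing \eqref{atom} with $y=u(x)+\tau$ gives
\[
\lambda\sum_{\text{atoms}}\big[\Gamma_x(g(x))-\Gamma_x(g'(x))\big]+\theta\sum_{\text{atoms}}w_x(u(x)-v(x))^2\le\frac{2K_1m}n\le4K_1\Omega\lambda\Lambda .
\]
A dead point contributes at most $0$ to $\Phi(g)-\Phi(g')$, and a live point that is not an atom contributes at most $Q$. Since $\Phi(g)-\Phi(g')\ge-\Lambda$, the first sum is at least $-\Lambda-QN(\tau+2)$. Using $w_x\ge\lambda$, we obtain
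\begin{equation}\label{move}
\theta\sum_{x\in A}(u(x)-v(x))^2\le(4K_1\Omega+1)\Lambda+QN(\tau+2).
\end{equation}
At every $x\in A$, the value $v(x)$ has the wrong sign and $|v(x)|\ge1$. So either $|u(x)-v(x)|\ge1$, or $u$ misclassifies $x$. Points of the first kind are bounded in number by \eqref{move}. Each point of the second kind adds at least $\lambda/2$ to $\mc E_P(u)\le3\e$, so there are at most $12\Omega\Lambda$ of them. This proves \eqref{claim}.

\emph{Step 3: lowering the threshold.} In case (I), \eqref{claim} reads
\[
N(\tau+1)+\Lambda\le(K+1)\big(N(\tau+2)+\Lambda\big).
\]
Also $N(y)=0$ for $y\ge Z$. Iterating over the values $\tau=\tau_0+1,\tau_0+2,\dots$ not exceeding $Z$ gives $N(\tau_0+2)+\Lambda\le(K+1)^Z\Lambda$. Now apply case (II) to each block. The number of live points of $D$ with $g\le H$ is at most
\[
kK(K+1)^Z\Lambda\le K(K+1)^Zc_0m\le\frac l{2Q},
\]
provided $c_0$ is small enough. Thus $g$ takes values in $(H,Z)$ at no fewer than $l/(2Q)$ points of $D$.

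\emph{Step 4: shattering.} By the pigeonhole principle, there is an integer $h\in[H,Z]$ such that $|g-h|\le1$ on a set $D'\subset D$ with $|D'|\ge\gamma l$. Let $h$ be the color of $D$. Let $W_D$ be the union of $D$ and the dead points, so that $|W_D|\le2l$. On $(B\setminus W_D)\cup\{x_0\}$ we have $|g|<1$. Lemma \ref{lem:sauer} now gives the theorem, after decreasing $c_0$ if necessary.\qed

\subsection{Proof of Theorem \ref{thm:lower}}

We twice use the following fact. Suppose $\eta(x_0)=\sigma(b)$, and $N_0$ observations fall at $x_0$, of which a fraction $\hat p$ have label $1$. Replacing the prediction $b$ at $x_0$ by another value lowers the total loss there by at most $N_0$ times the Kullback--Leibler divergence of $\hat p$ from $\sigma(b)$. This is at most
\begin{equation}\label{anchor}
\frac{N_0(\hat p-\sigma(b))^2}{\sigma(b)(1-\sigma(b))},\qquad\text{which has expectation at most }1 .
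\end{equation}

The next lemma shows that shattering at a small amplitude $a$ causes misclassification. Fitting the signs of Gaussian noise explains a fraction $2/\pi$ of its variance, while a function of constant sign explains at most one half.

\begin{lem}\label{lem:overfit}
There are absolute constants $a_0,\delta_0,c_3>0$ with the following property. Let $|J|\ge400$, $0<a\le a_0$, $\nu=9/(4a^2)$ and $\nu|J|\le n$. Let $P$ give mass $\nu/n$ to each point of $J$, where $2\eta-1=-\delta_0a$. Let any remaining mass be at $x_0\notin J$, where $\eta=\sigma(b)$. Suppose that for every $S\subset J$, the space $\mc F$ contains $f_S$ with
\begin{equation}\label{small}
|f_S-a(2\cdot\one_S-1)|\le a/25\ \text{ on }J,\qquad f_S(x_0)=b\ \text{ if $x_0$ is an atom}.
\end{equation}
Then every logistic ERM over $\mc F$ satisfies $\E\,\mc E_P(\hat f_n)\ge c_3|J|/(an)$.
\end{lem}
\begin{proof}
For $x\in J$, let $N$ be the number of observations at $x$ and $\Sigma$ the sum of their labels. Ratios with $N=0$ are read as zero. The \emph{gain} of a prediction $y$ is the total loss at $x$ of the prediction $0$ minus that of $y$. It equals $\Sigma y/2-N\log\cosh(y/2)$. Its suprema over $y\ge0$ and $y\le0$ are $M_x^\pm=N\psi(\Sigma_\pm/N)$, where $\Sigma_\pm$ are the positive and negative parts of $\Sigma$, and
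\[
\psi(s)=\frac{1+s}2\log(1+s)+\frac{1-s}2\log(1-s)\le\frac{s^2}2+\frac{s^4}4\le s^2\qquad(0\le s\le1).
\]
Let $S$ be the set of points with $\Sigma>0$. Since $\log\cosh(y/2)\le y^2/8$, the gain of $f_S(x)$ is at least $M_x=0.96a|\Sigma|/2-(1.04a)^2N/8$.

Let $a\to0$ and $\delta_0\to0$, with $n\ge\nu$ varying arbitrarily. The variable $N$ has mean $\nu$ and variance at most $\nu$, so $N/\nu\to1$ in probability. Given $N$, the variable $\Sigma$ is a sum of $N$ independent signs with mean $-\delta_0a$. Hence $\Sigma/\sqrt N$ and $\Sigma/\sqrt\nu$ tend in law to the standard normal distribution. Moreover $\E[\Sigma^4|N]\le24N^2+8(N\delta_0a)^4$. So both ratios have bounded fourth moments, and $\E[\Sigma^4/N^3]\to0$. It follows that
\[
\limsup\E M_x^-\le\frac14,\qquad\lim\E M_x=0.72\sqrt{2/\pi}-\frac9{32}(1.04)^2>0.27,\qquad\E(M_x^+)^2=O(1).
\]
Fix $a_0$ and $\delta_0$ so that $\E M_x^-\le0.26$, $\E M_x\ge0.27$ and $\E(M_x^+)^2\le K$ whenever $a\le a_0$.

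Let $A=\{x\in J:\hat f_n(x)>0\}$. The total gain of $\hat f_n$ on $J$ is at most $\sum_JM_x^-+\sum_AM_x^+$. Comparing $\hat f_n$ with $f_S$ through \eqref{erm} and \eqref{anchor} gives
\[
\E\sum_{x\in A}M_x^+\ge0.01|J|-2\ge0.005|J| .
\]
By the Cauchy--Schwarz inequality, $\E|A|\ge0.005^2|J|/K$. Each point of $A$ adds $\delta_0a\nu/n=9\delta_0/(4an)$ to $\mc E_P(\hat f_n)$.
\end{proof}

When $0<s_1<\infty$, most of the mass must lie where $\eta$ is far from $1/2$. We therefore need small patterns on $J$ together with a large value at $x_0$. Scaling alone does not provide this, but one more use of the ERM does.

\begin{lem}\label{lem:anchor}
Assume the hypotheses of Theorem \ref{thm:shatter}, let $\mc G$ be admissible, and put $b=\log(1/\eta_0)$. There is $c_4>0$, depending only on $t_1$, such that the following holds if $m\ge1/c_4$, $0<\alpha\le1/Z$ and $\e+m/n\le c_4\alpha^2$. There are $J'\subset B$ with $|J'|\ge c_4m$ and $a\in[c_4\alpha,Z\alpha]$ such that, for every $S\subset J'$, some $f_S\in\mc G$ satisfies
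\[
|f_S-a(2\cdot\one_S-1)|\le a/25\ \text{ on }J',\qquad f_S(x_0)=b .
\]
\end{lem}
\begin{proof}
Take $J$, $h$ and the functions $g_S$ from Theorem \ref{thm:shatter}. Fix $D\subset J$ of size $l=\lfloor2^{-8}|J|\rfloor$. The function $v=\alpha(g_D-h/2)-b-1$ belongs to $\mc G$ and takes values in $[-b-2,-b]$ on $J\cup\{x_0\}$.

Give $x_0$ the mass $w_0=(7+2K_1)(\e+m/n)$, which is at most $1/2$ for small $c_4$, and set $\eta(x_0)=1-\eta_0$. Spread the remaining mass uniformly on $J$, with $\eta=\sigma(v)\in[\eta_1,\eta_0]$. This distribution satisfies \eqref{noise} and is of type (b). Let $u=T_Ug'$, with $g'\in\mc G$, be given by Lemma \ref{lem:transfer}. Since $\mc E_P(u)\le3\e<w_0/2$, the value $u_0=u(x_0)$ is nonnegative.

By \eqref{convex}, $L_\eta(u)-L_\eta(v)\ge2\theta(u-v)^2$ on $J$. At $x_0$ we have $L_\eta(u_0)\ge\eta_0u_0$, $L_\eta(v)\le b+3$ and $\theta(u_0-v)^2\le1$. Also $2K_1m/n\le w_0$. Lemma \ref{lem:transfer} therefore gives
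\[
\frac\theta{2|J|}\sum_{x\in J}(u(x)-v(x))^2+w_0\eta_0u_0\le w_0(b+5).
\]
This has two consequences. First, $u_0\le(b+5)/\eta_0<Z$, so $g'(x_0)=u_0$. Second, if $c_4$ is small, the set $E=\{x\in J:|u(x)-v(x)|>\alpha\}$ has at most $2^{-10}|J|\le l/2$ points. On $J\setminus E$ we have $g'=u$.

Let $\vartheta=b/(u_0+b+1)$, which lies in $[b/(Z+b+1),1]$. Then $f=\vartheta(g'+b+1)$ belongs to $\mc G$, and $f(x_0)=b$. On $J\setminus E$, it is within $2\vartheta\alpha$ of $\vartheta\alpha h(2\cdot\one_D-1)/2$. Let the color of $D$ be the integer $i\ge0$ with $1.01^{-i-1}<\vartheta\le1.01^{-i}$. The number of colors depends only on $t_1$. Put $a=1.01^{-i}\alpha h/2$. Since $h\ge200$, we have $|f-a(2\cdot\one_D-1)|\le a/25$ on $J\setminus E$. Apply Lemma \ref{lem:sauer} to the set $J$, with $\gamma=1/2$, $D'=D\setminus E$ and $W_D=D\cup E$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
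Condition \eqref{noise} with exponent $1$ implies \eqref{noise} with any smaller exponent. So the case $0<s_1<1$ follows from the case $s_1=1$.

Let $\e$ be the left side of \eqref{main}, and $m=kV$. By decreasing $c$, we may assume that $m$ is large and $m/n$ is small. If $\e>c_0\rho/(2k)$, there is nothing to prove. Otherwise, for $c\le c_0/2$, Theorem \ref{thm:shatter} supplies $J$, $h$ and the functions $g_S$.

\textbf{Case I: $s_1=\infty$.} Put $f_S=g_S-g_S(x_0)-H/2$, which lies in $\mc G$. Then $f_S(x_0)=-H/2$, $f_S\ge H/2-2$ on $S$, $f_S\le2-H/2$ on $J\setminus S$, and $|f_S|\le Z\le F$ at all these points. Let $\nu=\eta_0/(16(Z+1))$. Give each point of $J$ the mass $\nu/n\le\rho/m$ and $\eta=\eta_0$. Give $x_0$ the remaining mass and $\eta=\sigma(-H/2)\le\eta_0$. This distribution satisfies \eqref{noise} and is of type (a).

Let $S$ be the set of points of $J$ that receive at least one label $1$. Then
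\[
\E|S|\ge|J|(1-\mathrm e^{-\nu\eta_0})\ge\nu\eta_0|J|/2 .
\]
Consider the loss of $f_S$ on the observations in $J$. An observation that is alone at its point costs at most $\mathrm e^{2-H/2}\le\eta_0/16$. Any other observation costs at most $Z+1$, and the expected number of these is at most $\nu^2|J|$. So the expected total loss of $f_S$ on $J$ is at most $\nu\eta_0|J|/8$. By \eqref{erm} and \eqref{anchor}, that of $\hat f_n$ is at most $\nu\eta_0|J|/8+2$.

Each point of $S$ with $\hat f_n\le0$ costs at least $\log2>1/2$. Hence the expected number of points of $J$ with $\hat f_n>0$ is at least $\nu\eta_0|J|/4-4$. Each adds at least $\nu/(2n)$ to $\mc E_P(\hat f_n)$, so $\e\gtrsim m/n$. This case used only the free bias.

\textbf{Case II: $s_1=0$.} Let $a=\frac32\sqrt{|J|/n}$ and $f_S=(2a/h)(g_S-h/2)\in\mc G$. These functions satisfy \eqref{small}, and the distribution in Lemma \ref{lem:overfit} has no mass at $x_0$. It is of type (b), so $\e\gtrsim\sqrt{m/n}$.

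\textbf{Case III: $1\le s_1<\infty$.} Here $1/(1+\kappa)=(1+s_1)/(2+s_1)$. Let $\alpha=A(m/n)^{1/(2+s_1)}$, with a constant $A$ chosen below. Once $A$ is fixed and $m/n$ is small, we have $Z\alpha\le1\wedge a_0$ and $m/n\le c_4\alpha^2/2$. If $\e>c_4\alpha^2/2$, then \eqref{main} holds because $2\le1+s_1$.

Otherwise Lemma \ref{lem:anchor} supplies $J'$ and $a$. In the distribution of Lemma \ref{lem:overfit}, the total mass of $J'$ is
\[
\frac{9|J'|}{4a^2n}\le\frac9{4c_4^2}A^{-2-s_1}\alpha^{s_1}\le1\wedge c_1(\delta_0a)^{s_1},
\]
provided $A$ is large enough. Also $\eta(x_0)=\sigma(b)\ge1-\eta_0$. So this distribution satisfies \eqref{noise} and is of type (b). Lemma \ref{lem:overfit} gives $\e\gtrsim m/(\alpha n)\asymp(m/n)^{(1+s_1)/(2+s_1)}$.
\end{proof}

The lower bound arguments use only that a correctly classified point has $f\ge0$ where $\eta>1/2$ and $f\le0$ where $\eta<1/2$. Replacing $\mc G$ by $-\mc G$, we see that Theorem \ref{thm:lower} also holds for stars with the two labels interchanged.

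\subsection{Proof of Corollary \ref{cor:vc} and Corollary \ref{cor:pw}}

\begin{proof}[Proof of Corollary \ref{cor:vc}]
Take distinct points $(u,u^2,\dots,u^d)$ with $u\in[0,1]$. If $S$ is a set of at most $V=\lfloor d/2\rfloor$ parameter values, then $-\prod_{u'\in S}(u-u')^2$ is an affine function of the point, and it is nonnegative exactly on $S$. Hence, for halfspaces, $\mc H(\mc C)$ contains a $(k,V,1)$-star for every $k$.

If $\mc C$ has infinite star number, choose $k+1$ points of a large star set on which $C_0$ is constant. They form a $(k,1,1)$-star, possibly with the labels interchanged.

In both cases apply Theorem \ref{thm:lower} with $k=\lfloor\sqrt c\,(n/V)^{1/(2+\kappa)}\rfloor$. Its hypotheses hold when $n/V$ is large, and both terms in \eqref{main} have order $(V/n)^{1/(2+\kappa)}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pw}]
For small $\xi>0$, put
\[
k=\lfloor\xi^{-(s_2\wedge1)}/40\rfloor,\qquad\rho=c_5\,\xi^{(s_2-1)_+},\qquad w=A_0\,\xi^{1/\beta},
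\]
where $c_5$ is a small constant and $A_0\ge4$ is a large one. Take a grid of spacing $w$ in $[\frac14,\frac34]^{d-1}$, with $V\asymp\xi^{-(d-1)/\beta}$ points. Write $y(x)=(x)_2-(x)_1$ and $b_j=j/(10k)$, and note that $1/(10k)\ge4\xi$. Let $B_j$ consist of the points with $x_{-1}$ in the grid and $y(x)=b_j+\xi$. All of them have $(x)_1\ge1/8$ and $y\le1/8$. Let $x_0=(0,1,\dots,1)$.

Each classifier below uses one piece with at most two constraints. To reach the prescribed $I$ and $\Theta$, repeat a constraint and add empty pieces defined by $g\equiv2$.

\emph{Type (b).} Use the piece $\{(x)_2\ge(x)_1+0.6\}$, whose defining function has norm at most $3$. It contains $x_0$ and no point of $B$. All these points are at distance greater than $1/4$ from its boundary, so \eqref{margin} holds.

\emph{Type (a).} Let the positive atoms form the set $S\subset B_j$. Fix a smooth $\varphi:\R^{d-1}\to[0,1]$ that equals $1$ on the ball of radius $1/4$ and is supported in the open ball of radius $1/2$. Put
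\[
u(z)=2\xi\sum_{x\in S}\varphi\big((z-x_{-1})/w\big).
\]
The supports of the terms are disjoint, so $u$ has H\"older norm $O(\xi w^{-\beta})=O(A_0^{-\beta})$. This is at most $1$ for large $A_0$. Hence
\[
\{(x)_2\ge(x)_1+b_j\}\cap\{(x)_1\ge(x)_2-b_j-u(x_{-1})\}=\{b_j\le y(x)\le b_j+u(x_{-1})\}
\]
is a piece defined by functions in $\mc B_3^\beta$. It meets $B\cup\{x_0\}$ exactly in $S$.

Its boundary lies in the slab $b_j\le y\le b_j+2\xi$, and consists of points with $y=b_j$, $y=b_j+u(x_{-1})$ or $(x)_1=0$. Since $w\ge4\xi$, the function $u$ is identically $0$ or identically $2\xi$ within distance $\xi$ of each grid point. Therefore $\Delta_C\ge\xi/2$ on $B_j$, $\Delta_C\ge|j-j'|/(20k)$ on $B_{j'}$, and $\Delta_C(x_0)>1/4$. Each block has mass at most $\rho/k$. So $P_X(\Delta_C\le t)=0$ for $t<\xi/2$, and for $\xi/2\le t\le1/4$,
\[
P_X(\Delta_C\le t)\le\frac\rho k(1+40kt)\lesssim c_5t^{s_2}.
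\]
Thus \eqref{margin} holds when $c_5$ is small, and $\Hpw$ contains a $(k,V,\rho)$-star.

Finally let $\e=\xi^{s_2}$ and $p=\chi+(1\wedge s_2^{-1})$. Then $\rho/k\asymp\e$ and $kV\asymp\e^{-p}$. Choose $\e=An^{-1/(1+\kappa+p)}$, so that $kV/n\asymp A^{-(1+\kappa+p)}\e^{1+\kappa}$. For a large constant $A$ and all large $n$, the hypotheses of Theorem \ref{thm:lower} hold, and both terms in \eqref{main} have order $n^{-1/(1+\kappa+p)}$.
\end{proof}

\end{document}
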